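\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mix}{\mathfrak{m}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}[section]

\title{Statistical Complexity of Soft Bellman Residual Minimization\\ without a Unique Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft Bellman residual minimization (BRM) fits a value function to $n$ logged transitions by running $T$ steps of stochastic gradient descent--ascent (SGDA). Kang and Jang proved an $O(1/n+1/T)$ excess risk when every empirical objective satisfies primal and dual Polyak--{\L}ojasiewicz (PL) conditions and grows quadratically around a single primal minimizer. The last assumption excludes redundant parameters. We prove the same dimension-free rate for the same algorithm without it, in expectation and with high probability, for minibatches of size up to $\sqrt n$. This holds even though exact empirical solutions can then have constant excess risk. We next remove the empirical PL conditions. PL conditions on the population objective alone suffice for any fixed number of passes and, when Hessians are Lipschitz and the batch size is fixed, for up to $\exp(n^{1/6})$ iterations and parameters. For suitable stepsizes, the leading statistical term in this last bound is minimax optimal up to a numerical factor.
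\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) asks for a good value function when the only information about the environment is a log of past transitions. Bellman residual minimization (BRM) treats this as a regression problem whose loss is the squared violation of the Bellman equation \citep{baird1995}. One transition does not give an unbiased estimate of that loss. The usual repair adds an auxiliary function and produces a minimax problem \citep{antos2008,dai2018}, which is smooth when the control problem is entropy-regularized, or \emph{soft}.

\citet{kang2025erm} found Polyak--{\L}ojasiewicz (PL) structure in this problem for wide neural networks. \citet{kj2025} then bounded the population risk of stochastic gradient descent--ascent (SGDA). Their main theorem (Theorem~5 there) gives, for $n$ independent transitions and $T$ iterations,
\begin{equation}\label{eq:KJ}
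\E[R(w_T)-R^\star]\le O\Bigl(\frac1T\Bigr)+\frac{L(1+\kappa)^3G^2}{\mu_{\mathrm{PL}}\,\mu_{\mathrm{QG}}\,n}.
\end{equation}
Here $R$ is the primal population risk, $L$ and $G$ are smoothness and gradient bounds, $\kappa$ is the inner condition number, and $\mu_{\mathrm{PL}},\mu_{\mathrm{QG}}$ are the primal PL and quadratic-growth (QG) constants.

Two hypotheses limit~\eqref{eq:KJ}. First, QG is imposed around one point, so each empirical primal objective must have a unique minimizer. An overparameterized network has a manifold of them. Second, the PL constants must be uniform over datasets, which fails even in a tabular model when a state--action pair is observed exactly once (Appendix~\ref{app:fail}). Uniform convergence of gradients avoids these hypotheses, but it needs more samples than parameters \citep{zhu2024sharper}.\footnote{Appendix~\ref{app:related} reviews the related literature.} We therefore ask:
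\begin{center}
\textit{Does SGDA keep its dimension-free $1/n$ rate when the data do not identify the parameters?}
\end{center}

\paragraph{Contributions.}
We show that it does. Table~\ref{tab:compare} places the results next to the closest earlier ones. Write $B$ for the minibatch size and $d$ for the number of parameters.
\begin{enumerate}[leftmargin=2.1em]
\item We delete QG from the hypotheses of~\eqref{eq:KJ}. With the same algorithm and stepsizes, the excess risk is $O(1/n+1/T)$ for all $T$ and all $B\le\sqrt n$, also with high probability (Theorem~\ref{thm:noQG}). The conclusion depends on the algorithm: under the same conditions, an exact empirical solution of a BRM problem can have excess risk $1/4$ (Proposition~\ref{prop:erm}).
\item We obtain this rate with no PL condition on any empirical objective (Theorem~\ref{thm:pop}). Population PL conditions suffice for a fixed number of passes. With Lipschitz Hessians they suffice whenever $n\gtrsim B^2\log^6(ndT)$. Some restriction on $T$ is necessary (Proposition~\ref{prop:overfit}).
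\item With Lipschitz Hessians and suitable stepsizes, the leading statistical term is a numerical multiple of $(\sigma_w^2+\kappa\sigma_v^2)/(\mu n)$. Here $\sigma_w^2,\sigma_v^2$ are gradient variances and $\mu$ is the smaller PL constant. No estimator improves on this over the class of saddle problems considered (Proposition~\ref{prop:lower}).
\end{enumerate}

\paragraph{Technical Sketch.}
For each observation, consider the iterate at the moment when SGDA first draws it. This iterate is independent of the observation, so the gradient errors evaluated at these iterates form a martingale. A typical observation is first drawn after about $n/B$ steps. By then, PL geometry leaves the trajectory only about $n^{-1/2}$ to move. Hence the empirical and population gradients at the output differ by $O(n^{-1/2})$, and the excess risk is quadratic in this difference. The argument never locates an empirical minimizer.

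\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{4pt}
\caption{Conditions under which an $O(1/n)$ statistical term is proved for the excess primal risk. Our rows are for a fixed batch size. \textbf{SC} means strongly concave in the dual variable. The last column gives the order of the coefficient of $1/n$ where it is tracked.}
\label{tab:compare}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Geometry & Further condition & Range & Coefficient\\
\midrule
\citet{zhu2024sharper} & population PL, SC & compact domain & $n\gtrsim d$ & $(\sigma_w^2+\kappa^2\sigma_v^2)/\mu$\\
\citet{kj2025} & empirical PL--PL & unique minimizer & all $T,d$ & $L\kappa^3G^2/(\mu_{\mathrm{PL}}\mu_{\mathrm{QG}})$\\
\midrule
Theorem~\ref{thm:noQG} & empirical PL--PL & none & all $T,d$ & \\
Theorem~\ref{thm:pop}(a) & population PL--PL & none & $T=O(n)$, all $d$ & \\
Theorem~\ref{thm:pop}(c) & population PL--PL & Lipschitz Hessian & $n\gg\log^6(ndT)$ & $(\sigma_w^2+\kappa\sigma_v^2)/\mu$\\
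\bottomrule
\end{tabular}
\end{table}

\section{Setup and Background}\label{sec:setup}

\textbf{Markov decision process.}\;
Let $\mathcal S$ be a state space, $\mathcal A$ a finite action set, $P$ a transition kernel, $r$ a bounded reward and $\beta\in(0,1)$ a discount factor. For a temperature $\omega>0$ and a bounded $Q:\mathcal S\times\mathcal A\to\R$, put
\[
V_Q(s):=\omega\log\sum_{a\in\mathcal A}e^{Q(s,a)/\omega},\qquad
(\mathcal TQ)(s,a):=r(s,a)+\beta\,\E_{s'\sim P(\cdot|s,a)}V_Q(s').
\]
The optimal soft action-value function is the fixed point of $\mathcal T$.

\subsection{Bellman Residual Minimization}

A transition $Z=(s,a,s')$ has $(s,a)\sim\nu$, the data distribution, and $s'\sim P(\cdot|s,a)$. The mean squared Bellman error (MSBE) of $Q$ is $\E_\nu(\mathcal TQ-Q)^2$. Given models $Q_w$ and $\zeta_v$, write $\theta=(w,v)\in\R^d$ and
\begin{equation}\label{eq:brm}
f(\theta;z):=\bigl(r(s,a)+\beta V_{Q_w}(s')-Q_w(s,a)\bigr)^2-\beta^2\bigl(V_{Q_w}(s')-\zeta_v(s,a)\bigr)^2 .
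\end{equation}
The dataset is $\D=(z_1,\dots,z_n)$, and each $z_i$ has the law of $Z$. The observations are independent unless we say otherwise. Define
\[
F(\theta):=\E f(\theta;Z),\quad F_\D(\theta):=\frac1n\sum_{i=1}^nf(\theta;z_i),\quad
R(w):=\max_vF(w,v),\quad R^\star:=\min_wR(w).
\]
If the auxiliary class contains $(s,a)\mapsto\E[V_{Q_w}(s')\mid s,a]$, the conditional variances in the two squares of~\eqref{eq:brm} cancel and $R(w)$ is the MSBE of $Q_w$.

\subsection{Stochastic Gradient Descent--Ascent (SGDA)}\label{sec:sgda}

Fix $0<\mu\le\rho\le L$. These are the primal PL, inner PL and smoothness constants of Section~\ref{sec:main}; the inequality $\mu\le\rho$ can be arranged by decreasing $\mu$. Put $\kappa:=L/\rho$, $L_\Phi:=L(1+\kappa)$ and $\bar L:=L_\Phi+L/2$.

Let $I_0,I_1,\dots$ be uniform batches of $B\le n$ indices, independent of each other and of $\D$. Within a batch, sampling may be with or without replacement. From a fixed $\theta_0$, SGDA performs
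\begin{equation}\label{eq:sgda}
\theta_{t+1}=\theta_t-\frac{\eta_t}{B}\sum_{i\in I_t}J\nabla f(\theta_t;z_i),\qquad J(y^w,y^v):=(y^w,-\gamma y^v).
\end{equation}
Superscripts $w,v$ denote the two blocks of a vector. Throughout,
\begin{equation}\label{eq:steps}
1+\kappa^2\le\gamma\le2\kappa^2,\qquad \eta_t=\frac{c_1}{c_2+t},\qquad \mu c_1>2,\qquad c_2\ge1,\qquad \eta_0\le\frac1{4\bar L\kappa^2+L\gamma^2}.
\end{equation}
For $\gamma=1+\kappa^2$ these are the stepsizes of \citet{kj2025}. Set
\[
\alpha:=\frac{\mu c_1+2}4>1,\qquad \phi_t:=\frac1{\sqrt{B(t+1)}}+\frac1{(t+1)^{\alpha}}.
\]
We write $|\cdot|$ for the Euclidean norm and $\|X\|_p:=(\E|X|^p)^{1/p}$. The optimization fact that we need bounds the gradient and also the distance still to be traveled.

\begin{lem}[Convergence and remaining displacement]\label{lem:conv}
Under Conditions \textup{(C1), (C2)} and \textup{(E)} of Section~\ref{sec:main}, for all $p\ge4$ and $t\ge s\ge0$,
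\[
\|\nabla F_\D(\theta_s)\|_p+\|\theta_t-\theta_s\|_p\le C\sqrt p\,\phi_s .
\]
\end{lem}
This is a special case of Lemma~\ref{lem:drift} in the appendix.

\section{Localization and Generalization for Bellman Residual Minimization}\label{sec:main}

\paragraph{Notation.}
The results hold for any differentiable saddle loss $f$ that meets the conditions below. For an objective $U$, which will be $F$ or $F_\D$, let
\[
R_U(w):=\max_vU(w,v),\quad R_U^\star:=\min_wR_U(w),\quad \Gamma_U:=R_U-U,\quad \Psi_U:=R_U-R_U^\star+\Gamma_U .
\]
The potential $\Psi_U$ is the one used by \citet{kj2025}; potentials of this form appear in \citet{yang2020}. Let $\xi(\theta;z):=\nabla f(\theta;z)-\nabla F(\theta)$.

\subsection{Localization}

Fix a convex set $\Omega\subseteq\R^d$ that contains the iterates almost surely. It need not be bounded, and $\Omega=\R^d$ is allowed. Two conditions are always in force.
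\begin{enumerate}[leftmargin=2.8em,itemsep=2pt]
\item[(C1)] \textbf{Smoothness.} Each $\nabla f(\cdot;z)$ is $L$-Lipschitz on $\Omega$.
\item[(C2)] \textbf{Bounded noise.} On $\Omega$, $\E\xi(\theta;Z)=0$ and $|\xi(\theta;z)|\le G$, where $G>0$.
\end{enumerate}
Let $\sigma_w^2:=\sup_{\theta\in\Omega}\E|\xi^w(\theta;Z)|^2$ and $\sigma_v^2:=\sup_{\theta\in\Omega}\E|\xi^v(\theta;Z)|^2$.

\begin{defn}[PL--PL geometry]\label{def:geom}
An objective $U$ has \emph{PL--PL geometry} if $\Psi_U(\theta_0)\le\bar\Psi$ and, on $\Omega$,
\begin{gather}
\tfrac12|\nabla R_U|^2\ge\mu(R_U-R_U^\star),\qquad \tfrac12|\nabla_vU|^2\ge\rho\,\Gamma_U,\label{eq:PL}\\
\nabla R_U\text{ is $L_\Phi$-Lipschitz},\qquad |\nabla_wU-\nabla R_U|\le\kappa|\nabla_vU|,\qquad |\nabla U|^2\le C_\Psi\Psi_U.\label{eq:reg}
\end{gather}
\end{defn}

When $\Omega=\R^d$, line~\eqref{eq:reg} follows from smoothness and the inner PL inequality. We list it to make explicit what is needed on a smaller domain (Appendix~\ref{app:compare}). Each result states which of the following conditions it uses.
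\begin{enumerate}[leftmargin=2.8em,itemsep=2pt]
\item[(E)] \textbf{Empirical geometry.} Almost surely $F_\D$ has PL--PL geometry. Also $F$ satisfies the second inequality of~\eqref{eq:PL}, and some $\theta^\star\in\Omega$ has $\nabla F(\theta^\star)=0$ and $F(\theta^\star)=R^\star$.
\item[(P)] \textbf{Population geometry.} $F$ has PL--PL geometry.
\item[(H)] \textbf{Lipschitz Hessians.} On $\Omega$, each $\nabla^2f(\cdot;z)$ exists, is bounded by $L$ and is $L_2$-Lipschitz, both in operator norm.
\end{enumerate}

\begin{rem}[The conditions and the constants]
The hypotheses of~\eqref{eq:KJ} imply (C1), (C2) and (E), and none of our conditions asks for uniqueness in $w$ or $v$. Condition (H) holds for~\eqref{eq:brm} on any compact $\Omega$ when the networks have smooth activations and bounded inputs. The letter $C$ denotes constants that depend only on $L,\rho,\mu,G,\bar\Psi,C_\Psi,\gamma,c_1,c_2$, and on $L_2$ when (H) is assumed. They never depend on $n,T,B,d,p$ or the diameter of $\Omega$.
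\end{rem}

The quantity to control is the \emph{gradient gap} $e_t:=\nabla F_\D(\theta_t)-\nabla F(\theta_t)=\frac1n\sum_i\xi(\theta_t;z_i)$. Its terms are not centered, because $\theta_t$ depends on the data. We compare it with a sum whose terms are centered.

\begin{defn}[First-visit anchors]\label{def:anchor}
Fix $t$. For $i\in[n]$ let $s_i:=\min\bigl(\{t\}\cup\{s:i\in I_s\}\bigr)$, and call $a_i:=\theta_{s_i}$ the \emph{anchor} of $z_i$. Put $M_t:=\frac1n\sum_i\xi(a_i;z_i)$.
\end{defn}

\begin{thm}[Gradient gap along the SGDA trajectory]\label{thm:gap}
Let $T\ge1$, $\varepsilon_n:=n^{-1/2}+B/n$ and $\Lambda:=\log(3ndT)$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item Under \textup{(E)}, $\|e_t\|_p\le C\sqrt p\,\varepsilon_n$ for all $t\ge0$ and $p\ge4$.
\item Under \textup{(P)}, $\|e_t\|_4\le C\varepsilon_n\exp(CBT/n)$ for all $t\le T$.
\item Under \textup{(P)} and \textup{(H)}, if $n\ge CB^2\Lambda^5$, then with probability at least $1-n^{-2}$,
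\[
\max_{t\le T}|e_t-M_t|\le CB\Lambda^3/n.
\]
\end{enumerate}
\end{thm}

\textit{Proof sketch.}
\emph{Step 1 (martingale).} Condition on all batches and list the observations in order of first visit. Each anchor depends only on earlier observations in the list, so $\|M_t\|_p\le G\sqrt{p/n}$.

\emph{Step 2 (from the anchors to the iterate).} One step visits at most $B$ new observations, so $|e_t-M_t|\le(2LB/n)\sum_{s<t}|\theta_t-\theta_s|$. By Lemma~\ref{lem:conv} this is $O(\varepsilon_n)$ for $t\le n/B$, and the iterate moves only $O(\varepsilon_n)$ afterwards. This gives (a).

\emph{Step 3 (feedback).} Under (P), we regard~\eqref{eq:sgda} as SGDA on $F$ with gradient bias $e_t$. The displacement is then bounded by the earlier gaps, and the gap by the displacement. Gr\"onwall's inequality gives (b). Under (H), we expand $\xi$ to first order at each anchor. The linear terms cancel through a matrix martingale, so the feedback is only quadratic. A stopping-time argument gives (c). Appendix~\ref{app:main} contains the details.

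\subsection{Generalization}

Our first main result removes QG from~\eqref{eq:KJ}. It also covers dependent data. For $k\ge1$, let $\mix(k)$ be the maximum over $j$ of the total variation distance between the joint law of $\bigl((z_i)_{i\le j},(z_i)_{i\ge j+k}\bigr)$ and the product of its two marginals. This is the usual $\beta$-mixing coefficient.

\begin{thm}[Population excess risk without quadratic growth]\label{thm:noQG}
Assume \textup{(C1), (C2)} and \textup{(E)}. For every $T\ge1$,
\begin{equation}\label{eq:noQG}
\E[R(w_T)-R^\star]\le C\Bigl(\frac1T+\frac1n+\frac{B^2}{n^2}\Bigr).
\end{equation}
The same bound holds for the generalization gap $\E[R(w_T)-R_{F_\D}(w_T)]$. For $\delta\in(0,1)$, with probability at least $1-\delta$, $R(w_T)-R^\star$ is at most $\log(e/\delta)$ times the right side of~\eqref{eq:noQG}. If the observations are dependent, then for every $k\ge1$,
\begin{equation}\label{eq:mixing}
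\E[R(w_T)-R^\star]\le C\Bigl(\frac1T+\frac kn+\frac{k^2B^2}{n^2}+\mix(k)\Bigr).
\end{equation}
\end{thm}

For one geometrically mixing stationary trajectory and fixed $B$, the bound~\eqref{eq:mixing} is $O(1/T+(\log n)/n)$.

The second main result allows the empirical objectives to have spurious stationary points, or no minimax solution at all. Its last part uses the proximal point $\widehat w\in\arg\min_u\{R(u)+L|u-w|^2\}$, where $u$ ranges over the whole primal space.

\begin{thm}[Population excess risk under population geometry]\label{thm:pop}
Assume \textup{(C1), (C2)} and \textup{(P)}, and let $T\ge1$ and $\Lambda=\log(3ndT)$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item With no further condition,
\[
\E[R(w_T)-R^\star]\le\frac CT+Ce^{CBT/n}\Bigl(\frac1n+\frac{B^2}{n^2}\Bigr).
\]
\item If \textup{(H)} holds and $n\ge CB^2\Lambda^5$, then
\[
\E[R(w_T)-R^\star]\le C\Bigl(\frac1T+\frac1n+\frac{B^2\Lambda^6}{n^2}\Bigr).
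\]
\item In the setting of \textup{(b)}, take $\gamma=2\kappa^2$ and $\mu c_1\ge16$. Suppose each iterate has a proximal point with $(\widehat w_t,v_t)\in\Omega$, which is automatic if $\Omega=\R^d$. Then
\begin{equation}\label{eq:sharp}
\E[R(w_T)-R^\star]\le2400\,\frac{\sigma_w^2+\kappa\sigma_v^2}{\mu n}+\frac CT+\frac{CB^2\Lambda^6}{n^2}.
\end{equation}
\end{enumerate}
If \textup{(E)} holds as well, then \textup{(b)} and \textup{(c)} hold with $\min\{T,n^2\}$ in place of $T$ in the definition of $\Lambda$.
\end{thm}

\begin{rem}[The statistical constant]
The variances are at most the $G^2$ of~\eqref{eq:KJ}. When $\mu_{\mathrm{PL}}\le\rho$, the first term of~\eqref{eq:sharp} is therefore smaller than the statistical term of~\eqref{eq:KJ} by a factor of order at least $\kappa^2L/\mu_{\mathrm{QG}}$. For fixed problem constants, it is the leading term once $T/n\to\infty$ and $B^2\Lambda^6/n\to0$.
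\end{rem}

\section{Illustrations and Lower Bounds}\label{sec:examples}

Three examples mark the limits of these results. Their proofs are in Appendix~\ref{app:examples}. The first shows that, without QG, a small optimization error does not imply a small excess risk.

\begin{prop}[Exact empirical solutions can fail]\label{prop:erm}
For every $n$ there is a soft BRM problem with the following properties. Conditions \textup{(C1), (C2), (E), (P)} and \textup{(H)} hold with numerical constants on a compact $\Omega$ of diameter at most $4$. The risk $R$ is the MSBE, and $R^\star=0$. With probability at least $1-1/e$, the set $\Omega$ contains an exact empirical minimax solution whose MSBE is $1/4$.
\end{prop}

The second shows that (P) and (H) alone cannot give a bound that is uniform in $T$.

\begin{prop}[Eventual overfitting]\label{prop:overfit}
For every $n$ there is a saddle problem with $d=n^2+2$ that satisfies \textup{(C1), (C2), (P)} and \textup{(H)} on $\R^d$ with numerical constants, and for which $\liminf_{T\to\infty}\E[R(w_T)-R^\star]\ge1/8$.
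\end{prop}

The third matches the first term of~\eqref{eq:sharp}.

\begin{prop}[Minimax lower bound]\label{prop:lower}
Let $0<\mu\le\rho\le L/2$, $\sigma_w,\sigma_v>0$ and $n\ge1$. There are a quadratic saddle loss on $\R^2$ and two data laws that satisfy all five conditions with constants independent of $n$, and have block variances at most $\sigma_w^2,\sigma_v^2$, such that every estimator $\widetilde w$ has
\[
\E[R(\widetilde w)-R^\star]\ge\frac{\sigma_w^2+\kappa\sigma_v^2}{256\,\mu n}
\]
under one of the two laws.
\end{prop}

\section{Conclusion and Limitations}

The $O(1/n+1/T)$ rate of SGDA for soft BRM does not require identifiable parameters. With harmonic stepsizes, the trajectory has nearly stopped by the time it reads most of the data, and this replaces the stability of the empirical minimizer.

\textbf{Implications for offline RL.}\; Suppose the auxiliary class is realizable. Then $O(1/\epsilon)$ independent transitions and $O(1/\epsilon)$ iterations give excess MSBE $\epsilon$. The PL inequalities need to be checked for the population objective only.

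\paragraph{Limitations and future work.}
Our $1/n$ rate needs $B=O(\sqrt n)$, whereas~\eqref{eq:KJ} covers full batches under QG. For dependent data,~\eqref{eq:mixing} assumes mixing and loses a logarithm, whereas \citet{kj2025} need only summable covariances. The constants $C$ are not optimized, and the lower bound concerns the statistical term for general saddle losses. We do not know the longest horizon allowed in Theorem~\ref{thm:pop}(b). When the conditions are only local, we assume that the iterates remain in $\Omega$, as \citet{kj2025} do.

\begin{thebibliography}{99}\small
\bibitem[Antos et~al.(2008)]{antos2008} A.~Antos, C.~Szepesv\'ari, and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 71:89--129, 2008.
\bibitem[Baird(1995)]{baird1995} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.
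\bibitem[Charles and Papailiopoulos(2018)]{charles2018} Z.~Charles and D.~Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In \emph{ICML}, 2018.
\bibitem[Dai et~al.(2018)]{dai2018} B.~Dai, A.~Shaw, L.~Li, L.~Xiao, N.~He, Z.~Liu, J.~Chen, and L.~Song. SBEED: Convergent reinforcement learning with nonlinear function approximation. In \emph{ICML}, 2018.
\bibitem[Davis and Drusvyatskiy(2019)]{davis2019} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239, 2019.
\bibitem[Gross and Nesme(2010)]{gross2010} D.~Gross and V.~Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
\bibitem[Hardt et~al.(2016)]{hardt2016} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
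\bibitem[Hoeffding(1963)]{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem[Huang et~al.(2022)]{huang2022} D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward. Matrix concentration for products. \emph{Found. Comput. Math.}, 22, 2022. arXiv:2003.05437.
\bibitem[Kang and Jang(2026)]{kj2025} E.~H. Kang and K.~Jang. Statistical complexity of soft Bellman residual minimization. In \emph{NeurIPS}, 2026. arXiv:2508.18741.
\bibitem[Kang et~al.(2025)]{kang2025erm} E.~H. Kang, H.~Yoganarasimhan, and L.~Jain. An empirical risk minimization approach for offline inverse RL and dynamic discrete choice model. arXiv:2502.14131, 2025.
\bibitem[Koren et~al.(2022)]{koren2022} T.~Koren, R.~Livni, Y.~Mansour, and U.~Sherman. Benign underfitting of stochastic gradient descent. In \emph{NeurIPS}, 2022.
\bibitem[Lei and Ying(2021)]{lei2021sharper} Y.~Lei and Y.~Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. In \emph{ICLR}, 2021.
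\bibitem[Lei et~al.(2021)]{lei2021minimax} Y.~Lei, Z.~Yang, T.~Yang, and Y.~Ying. Stability and generalization of stochastic gradient methods for minimax problems. In \emph{ICML}, 2021.
\bibitem[Lin et~al.(2020)]{lin2020} T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In \emph{ICML}, 2020.
\bibitem[Polyak(1963)]{polyak1963} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.}, 3:864--878, 1963.
\bibitem[Shalev-Shwartz et~al.(2009)]{sss2009} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.
\bibitem[Tong et~al.(2026)]{tong2026} Q.~Tong, M.~Ikeda, and R.~Kawasumi. High-probability guarantees for SGD under $\beta$-heavy-tailed gradient noise. arXiv:2609.32195, 2026.
\bibitem[Xu et~al.(2021)]{xu2021} Y.~Xu, Q.~Qian, H.~Li, and R.~Jin. Why does multi-epoch training help? arXiv:2105.06015, 2021.
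\bibitem[Yang et~al.(2020)]{yang2020} J.~Yang, N.~Kiyavash, and N.~He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621, 2020.
\bibitem[Yang et~al.(2022)]{yang2022dp} Z.~Yang, S.~Hu, Y.~Lei, K.~R. Varshney, S.~Lyu, and Y.~Ying. Differentially private SGDA for minimax problems. In \emph{UAI}, 2022. arXiv:2201.09046.
\bibitem[Zhu et~al.(2024a)]{zhu2024sharper} B.~Zhu, S.~Li, and Y.~Liu. Towards sharper risk bounds for minimax problems. In \emph{IJCAI}, 2024. arXiv:2410.08497.
\bibitem[Zhu et~al.(2024b)]{zhu2024dist} M.~Zhu, Y.~Sun, L.~Shen, B.~Du, and D.~Tao. Stability and generalization for distributed SGDA. arXiv:2411.09365, 2024.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Notation}\label{app:notation}

In the proofs, $U\in\{F,F_\D\}$ is an objective with PL--PL geometry.
\begin{center}
\begin{tabular}{ll}
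\toprule
Symbol & Meaning\\
\midrule
$\F_t$ & $\sigma(\D,I_0,\dots,I_{t-1})$\\
$\Psi_t,\ \Gamma_t$ & $\Psi_U(\theta_t),\ \Gamma_U(\theta_t)$\\
$g_t,\ q_t,\ \Delta_t$ & $\nabla R_U(w_t),\quad\nabla_vU(\theta_t),\quad\nabla_wU(\theta_t)-g_t$\\
$D_t$ & $|g_t|^2+(\gamma-\kappa^2)|q_t|^2$\\
$h_t$ & $\nabla F_\D(\theta_t)-\nabla U(\theta_t)$, which is $0$ if $U=F_\D$ and $e_t$ if $U=F$\\
$N_t$ & $B^{-1}\sum_{i\in I_t}\nabla f(\theta_t;z_i)-\nabla F_\D(\theta_t)$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\theta_{t+1}-\theta_t=-\eta_tJ(\nabla U(\theta_t)+h_t+N_t)$, where $\nabla U(\theta_t)=(g_t+\Delta_t,q_t)$. Also $\nabla\Psi_U(\theta_t)=(g_t-\Delta_t,-q_t)$. Since $|\Delta_t|\le\kappa|q_t|$, Definition~\ref{def:geom} gives
\begin{equation}\label{eq:basic}
D_t\ge|g_t|^2+|q_t|^2\ge2\mu\Psi_t,\qquad |\nabla\Psi_U(\theta_t)|\le(1+2\kappa)|\nabla U(\theta_t)|\le C\sqrt{\Psi_t}.
\end{equation}
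By~\eqref{eq:steps}, $L\eta_t\le1/14$. Since $\alpha>1$,
\begin{equation}\label{eq:phi}
\phi_s\le\frac2{\sqrt{s+1}},\qquad \sum_{u\ge s}\eta_u\phi_u\le C\phi_s,\qquad \sum_{s<t}\phi_s\le2\sqrt{t/B}+C.
\end{equation}

\section{Technical Proofs}

\subsection{Supporting Lemmas}

We use the following inequality \citep[Proposition~4.3]{huang2022}. Let $p\ge2$, and let $X,Y$ be random matrices of the same size with $\E[Y\mid X]=0$. With $|\cdot|_{S_p}$ the Schatten $p$-norm,
\begin{equation}\label{eq:smoothLp}
(\E|X+Y|_{S_p}^p)^{2/p}\le(\E|X|_{S_p}^p)^{2/p}+(p-1)(\E|Y|_{S_p}^p)^{2/p}.
\end{equation}
For a single column, $|\cdot|_{S_p}$ is the Euclidean norm.

\begin{lem}[Moment bounds]\label{lem:moment}
Let $p\ge2$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item A sum of $m$ vector martingale differences of norm at most $y$ has $L^p$ norm at most $y\sqrt{pm}$. For $d\times d$ matrices and the operator norm, the bound is $d^{1/p}y\sqrt{pm}$.
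\item If $x,y_1,\dots,y_n$ are fixed vectors with $\sum_iy_i=0$ and $|y_i|\le y$, and $I$ is a uniform batch, then $\|x+B^{-1}\sum_{i\in I}y_i\|_p^2\le|x|^2+py^2/B$.
\end{enumerate}
\end{lem}
\begin{proof}
Iterating~\eqref{eq:smoothLp} gives (i), because $|\cdot|_{\mathrm{op}}\le|\cdot|_{S_p}\le d^{1/p}|\cdot|_{\mathrm{op}}$. It also gives (ii) for sampling with replacement. Sampling without replacement does not increase the mean of a convex function of the sum (\citealp[Theorem~4]{hoeffding1963}; see \citealp{gross2010} for vectors).
\end{proof}

\begin{lem}[Harmonic recursion]\label{lem:rec}
Suppose $\lambda c_1>1$, $\lambda\eta_0\le1$ and $x_{t+1}\le(1-\lambda\eta_t)x_t+\eta_tu_t+\eta_t^2y$, where $x_0,y\ge0$ and $u_t\ge0$ is nondecreasing. Then
\[
x_t\le x_0\Bigl(\frac{c_2}{c_2+t}\Bigr)^{\lambda c_1}+\frac{u_t}\lambda+\frac{yc_1^2}{(\lambda c_1-1)(c_2+t)}.
\]
\end{lem}
\begin{proof}
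Use induction on $t$, and put $r=c_2+t$. The first term propagates because $1-\lambda c_1/r\le e^{-\lambda c_1/r}\le(r/(r+1))^{\lambda c_1}$. The second propagates because $(1-\lambda\eta_t)u_t/\lambda+\eta_tu_t\le u_{t+1}/\lambda$. For the third, with $K=yc_1^2/(\lambda c_1-1)$, we have $(1-\lambda c_1/r)K/r+yc_1^2/r^2=K/r-K/r^2\le K/(r+1)$.
\end{proof}

The next lemma adds a gradient bias to the one-step computation of \citet{kj2025}.

\begin{lem}[One step with bias]\label{lem:step}
For $\epsilon\in(0,1/3)$ there is a constant $C_\epsilon$ such that
\[
\Psi_{t+1}\le\Psi_t-\frac{1-3\epsilon}2\eta_tD_t+C_\epsilon\eta_t|h_t|^2-\eta_t\langle\nabla\Psi_U(\theta_t),JN_t\rangle+C_\epsilon\eta_t^2|N_t|^2 .
\]
If $\gamma=2\kappa^2$ and $\epsilon=1/6$, then $C_\epsilon|h_t|^2$ may be replaced by $16(|h_t^w|^2+\kappa^2|h_t^v|^2)$.
\end{lem}
\begin{proof}
Drop the index $t$ and put $[y]^2:=\bar L|y^w|^2+\frac12L\gamma^2|y^v|^2$. Since $\Psi_U=2R_U-U-R_U^\star$, smoothness of $R_U$ and $U$ gives
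\[
\Psi_{t+1}\le\Psi_t-\eta\langle\nabla\Psi_U,J(\nabla U+h+N)\rangle+\eta^2[\nabla U+h+N]^2 .
\]
For the linear term, $\langle\nabla\Psi_U,J\nabla U\rangle=|g|^2-|\Delta|^2+\gamma|q|^2\ge D$, and
\begin{equation}\label{eq:cross}
|\langle\nabla\Psi_U,Jh\rangle|\le(|g|+\kappa|q|)|h^w|+\gamma|q||h^v|\le\epsilon D+C_\epsilon|h|^2.
\end{equation}
For the quadratic term, the bound on $\eta_0$ in~\eqref{eq:steps} gives
\[
\eta[\nabla U]^2\le2\eta\bar L|g|^2+\eta\bigl(2\bar L\kappa^2+\tfrac12L\gamma^2\bigr)|q|^2\le\tfrac12D,\qquad \eta[h]^2\le\tfrac12|h|^2 .
\]
By Young's inequality,
\[
\eta^2[\nabla U+h+N]^2\le\tfrac12(1+\epsilon)\eta D+(1+1/\epsilon)\eta|h|^2+C_\epsilon\eta^2|N|^2 .
\]
Adding these estimates proves the first claim.

If $\gamma=2\kappa^2$, then $D=|g|^2+\kappa^2|q|^2$. Put $\chi:=|h^w|^2+\kappa^2|h^v|^2\ge|h|^2$. The middle expression in~\eqref{eq:cross} is at most $\sqrt D(\sqrt2|h^w|+2\kappa|h^v|)\le\sqrt{6D\chi}\le D/6+9\chi$. With $\epsilon=1/6$, the quadratic term contributes a further $7\eta\chi$.
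\end{proof}

\begin{lem}[Potential and displacement]\label{lem:drift}
Let $p\ge4$ and let $\tau\le\infty$ be an $(\F_t)$-stopping time. Let $b_t$ be a nondecreasing deterministic sequence with $\|h_t\one_{\{t<\tau\}}\|_p\le b_t$. Then for $0\le s\le t$,
\begin{align}
\bigl\|\sqrt{\Psi_t}\,\one_{\{t\le\tau\}}\bigr\|_p&\le C(\sqrt p\,\phi_t+b_t),\label{eq:pot}\\
\|\theta_{t\wedge\tau}-\theta_{s\wedge\tau}\|_p&\le C\Bigl(\sqrt p\,\phi_s+\sum_{u=s}^{t-1}\frac{b_u}{u+1}\Bigr).\label{eq:disp}
\end{align}
\end{lem}
\begin{proof}
Let $\lambda:=2\alpha/c_1<\mu$ and choose $\epsilon$ with $(1-3\epsilon)\mu=\lambda$. Lemma~\ref{lem:step} and~\eqref{eq:basic} give $0\le\Psi_{t+1}\le X+Y+C\eta_t^2|N_t|^2$, where
\[
X:=(1-\lambda\eta_t)\Psi_t+C\eta_t|h_t|^2\ge\Psi_t/2,\qquad Y:=-\eta_t\langle\nabla\Psi_U(\theta_t),JN_t\rangle .
\]
Condition on $\F_t$. Then $X$ is fixed, $Y$ is a batch average of centered numbers bounded by $C\eta_t\sqrt{\Psi_t}$, and $N_t$ is a batch average of centered vectors bounded by $2G$. In conditional norms, Lemma~\ref{lem:moment}(ii) gives
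\[
\|X+Y\|_{p/2}^2\le X^2+Cp\eta_t^2\Psi_t/B\le(X+Cp\eta_t^2/B)^2,\qquad \bigl\||N_t|^2\bigr\|_{p/2}\le4G^2p/B.
\]
Hence $\E[\Psi_{t+1}^{p/2}\mid\F_t]^{2/p}\le X+Cp\eta_t^2/B$. The event $\{t+1\le\tau\}=\{t<\tau\}$ belongs to $\F_t$. So $x_t:=\|\Psi_t\one_{\{t\le\tau\}}\|_{p/2}$ satisfies
\[
x_{t+1}\le(1-\lambda\eta_t)x_t+C\eta_tb_t^2+Cp\eta_t^2/B .
\]
Lemma~\ref{lem:rec} with $\lambda c_1=2\alpha$ gives $x_t\le C(p\phi_t^2+b_t^2)$, which is~\eqref{eq:pot}.

Next,
\[
\theta_{t\wedge\tau}-\theta_{s\wedge\tau}=-J\sum_{u=s}^{t-1}\eta_u\one_{\{u<\tau\}}\bigl(\nabla U(\theta_u)+h_u+N_u\bigr).
\]
By~\eqref{eq:reg} and~\eqref{eq:pot}, the first two summands contribute at most $C\sum_{u=s}^{t-1}\eta_u(\sqrt p\,\phi_u+b_u)$ in $L^p$. By~\eqref{eq:phi}, this is bounded by the right side of~\eqref{eq:disp}. For the third summand, let $S_t:=\sum_{u=s}^{t-1}\eta_u\one_{\{u<\tau\}}N_u$. Lemma~\ref{lem:moment}(ii) gives $\E[|S_{u+1}|^p\mid\F_u]^{2/p}\le|S_u|^2+4G^2p\eta_u^2/B$. Taking $L^{p/2}$ norms and summing over $u$ gives $\|S_t\|_p^2\le Cp/(B(s+1))\le Cp\phi_s^2$.
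\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Apply Lemma~\ref{lem:drift} with $U=F_\D$, $\tau=\infty$ and $b_t=0$, and use $|\nabla U|^2\le C_\Psi\Psi_U$.
\end{proof}

For dependent data we widen the anchors. Given $t\ge0$ and $k\ge1$, let $s_i$ be the smaller of $t$ and the first $s$ such that $I_s$ contains an index $l$ with $|l-i|<k$. Put $a_i:=\theta_{s_i}$ and $M_t^{(k)}:=\frac1n\sum_i\xi(a_i;z_i)$. Then $M_t^{(1)}=M_t$.

\begin{lem}[Anchored sums]\label{lem:anchor}
Under \textup{(C1)} and \textup{(C2)} the following hold.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item $|e_t-M_t^{(k)}|\le(4LkB/n)\sum_{s<t}|\theta_t-\theta_s|$.
\item Let the observations be independent and $k=1$. Condition on all batches and relabel the observations so that $s_1\le\dots\le s_n$. Then $a_i$ is a function of $z_1,\dots,z_{i-1}$. Consequently, for $p\ge2$,
\[
\|M_t\|_p\le G\sqrt{p/n},\qquad \E|M_t^w|^2\le\sigma_w^2/n,\qquad \E|M_t^v|^2\le\sigma_v^2/n.
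\]
\item For possibly dependent observations, $\E|M_t^{(k)}|^2\le V_k:=G^2(2k/n+6\mix(k))$. Also $\E|\nabla F_\D(\theta)-\nabla F(\theta)|^2\le V_k$ for each fixed $\theta\in\Omega$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Each $\xi(\cdot;z)$ is $2L$-Lipschitz, and for each $s<t$ at most $(2k-1)B$ indices have $s_i=s$.

(ii) The iterate $\theta_{s_i}$ uses only the observations indexed by $I_0,\dots,I_{s_i-1}$. Each such index $l$ has $s_l<s_i$, and so $l<i$. The relabeling depends only on the batches, so the observations remain independent with the law of $Z$. Thus the $\xi(a_i;z_i)$ are martingale differences. Lemma~\ref{lem:moment}(i) and orthogonality give the three bounds.

(iii) Let $O_j:=(z_l)_{|l-j|\ge k}$, which consists of a past part and a future part. The law of $(z_j,O_j)$ is within $3\mix(k)$ of the product of its marginals in total variation. To see this, first make the past independent of ($z_j$, future), then make $z_j$ independent of the future, and finally restore the joint law of past and future. Each step costs at most $\mix(k)$.

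Condition on all batches. Take $|i-j|\ge k$, and assume $s_i\le s_j$ by symmetry. Before time $s_j$ the algorithm reads only $O_j$, so $a_i$, $a_j$ and $z_i$ are functions of $O_j$. The variable $\langle\xi(a_i;z_i),\xi(a_j;z_j)\rangle$ is bounded by $G^2$ and has mean zero under the product law. Its true mean is therefore at most $6G^2\mix(k)$. Fewer than $2kn$ pairs have $|i-j|<k$, and each contributes at most $G^2$. This proves the first claim. The second follows by the same argument with every anchor equal to $\theta$.
\end{proof}

\begin{lem}[Gradient to risk under empirical geometry]\label{lem:transfer}
Under \textup{(E)}, and for possibly dependent observations, every $\theta=(w,v)\in\Omega$ and $k\ge1$ satisfy
\[
R(w)-R^\star\le C\bigl(|\nabla F(\theta)|^2+V_k\bigr).
\]
Moreover $R^\star-\E R^\star_{F_\D}\le CV_k$.
\end{lem}
\begin{proof}
Let $U=F_\D$. We have $-\Gamma_U\le U-R_U^\star\le R_U-R_U^\star$, and $|\nabla R_U|^2\le(1+\kappa^2)|\nabla U|^2$ by~\eqref{eq:reg}. So~\eqref{eq:PL} gives
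\[
|F_\D(\theta)-R^\star_{F_\D}|\le C|\nabla F_\D(\theta)|^2\qquad\text{on }\Omega .
\]
Fix $\theta$ and take expectations. Lemma~\ref{lem:anchor}(iii) gives
\[
|F(\theta)-\E R^\star_{F_\D}|\le C\bigl(|\nabla F(\theta)|^2+V_k\bigr).
\]
At $\theta^\star$ this reads $|R^\star-\E R^\star_{F_\D}|\le CV_k$, which proves the second claim. Combining the two bounds gives $F(\theta)-R^\star\le C(|\nabla F(\theta)|^2+V_k)$. Now add $R(w)-F(\theta)\le|\nabla_vF(\theta)|^2/(2\rho)$.
\end{proof}

\subsection{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:gap}\textup{(a)}]
We keep $k$ general for later use. Let $t_0:=\lfloor n/(kB)\rfloor$ and $\varepsilon_{n,k}:=\sqrt{k/n}+kB/n$. For $t\le t_0$, Lemmas~\ref{lem:conv} and~\ref{lem:anchor}(i) and~\eqref{eq:phi} give
\[
\|e_t-M_t^{(k)}\|_p\le C\sqrt p\,\frac{kB}n\bigl(\sqrt{t_0/B}+1\bigr)\le C\sqrt p\,\varepsilon_{n,k}.
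\]
For $t>t_0$ we have $\|e_t-e_{t_0}\|_p\le2L\|\theta_t-\theta_{t_0}\|_p\le C\sqrt p\,\phi_{t_0}$. Also $\phi_{t_0}\le\varepsilon_{n,k}$, because $t_0+1\ge n/(kB)$ and $\alpha>1$. Hence, without using independence,
\begin{equation}\label{eq:gapk}
\bigl\|e_t-M^{(k)}_{t\wedge t_0}\bigr\|_p\le C\sqrt p\,\varepsilon_{n,k}\qquad\text{for all }t\ge0,\ p\ge4.
\end{equation}
Take $k=1$ and apply Lemma~\ref{lem:anchor}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}\textup{(b)}]
Apply Lemma~\ref{lem:drift} with $U=F$, $\tau=\infty$, $p=4$ and $b_t:=\max_{u\le t}\|e_u\|_4\le G$. For $t\le T$, Lemma~\ref{lem:anchor} gives
\[
\|e_t\|_4\le\frac{2G}{\sqrt n}+\frac{CB}n\sum_{s<t}\Bigl(\phi_s+\sum_{u=s}^{t-1}\frac{b_u}{u+1}\Bigr)
\le C\varepsilon_n\bigl(1+\sqrt{BT/n}\bigr)+\frac{CB}n\sum_{u<t}b_u .
\]
Here we used~\eqref{eq:phi} and the fact that each $u$ occurs for exactly $u+1$ values of $s$. The right side is nondecreasing in $t$, so it also bounds $b_t$. The discrete Gr\"onwall inequality gives $b_T\le C\varepsilon_n(1+\sqrt{BT/n})e^{CBT/n}$. Absorb the square root into the exponential.
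\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}\textup{(c)}]
Let $p:=4\Lambda\ge4$, so that $d^{1/p}\le e$. Put
\[
b:=2eG\sqrt{p/n},\qquad \tau:=\inf\{t:|e_t|>b\}.
\]
We use Markov's inequality in the form $\Pr(|X|>e\|X\|_p)\le e^{-p}$.

\emph{The good event.} Apply Lemma~\ref{lem:drift} with $U=F$ and $b_t\equiv b$. Since $\sum_{u<T}1/(u+1)\le\Lambda$, there is a constant $C_1$ such that, for each $s<t\le T$, the bound
\begin{equation}\label{eq:good1}
|\theta_{t\wedge\tau}-\theta_{s\wedge\tau}|\le C_1\bigl(\sqrt{\Lambda/(s+1)}+b\Lambda\bigr)
\end{equation}
fails with probability at most $e^{-p}$.

Fix $t\le T$, condition on all batches, and relabel as in Lemma~\ref{lem:anchor}(ii). For $0\le j\le\log_2n$, let
\[
K_j:=\{i\le n:2^j\le i<2^{j+1}\},\qquad r_j:=C_1\bigl(\sqrt{B\Lambda/2^j}+b\Lambda\bigr).
\]
Let $\Xi(\theta;z):=\nabla^2f(\theta;z)-\E\nabla^2f(\theta;Z)$ and $\Xi_i:=\Xi(a_i;z_i)$, and define
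\[
X_j:=\sum_{i\in K_j}\Xi_i,\qquad Y_j:=\sum_{i\in K_j}\Xi_i\,(a_i-a_{2^j})\,\one_{\{|a_i-a_{2^j}|\le r_j\}}.
\]
For $i\in K_j$, both $a_i$ and $a_{2^j}$ are functions of $z_1,\dots,z_{i-1}$. So $X_j$ and $Y_j$ are sums of at most $2^j$ martingale differences, bounded by $2L$ and $2Lr_j$ respectively. By Lemmas~\ref{lem:moment}(i) and~\ref{lem:anchor}(ii), each of the bounds
\begin{equation}\label{eq:good2}
|M_t|\le b/2,\qquad |X_j|_{\mathrm{op}}\le C\sqrt{\Lambda2^j},\qquad |Y_j|\le Cr_j\sqrt{\Lambda2^j}
\end{equation}
fails with probability at most $e^{-p}$. Over all $s,t,j$, lines~\eqref{eq:good1} and~\eqref{eq:good2} contain at most $T^2+3n(T+1)\le7nT^2$ bounds. They all hold with probability at least $1-7nT^2(3ndT)^{-4}\ge1-n^{-2}$. We work on this event from now on.

\emph{The expansion.} Let $t\le T\wedge\tau$. If $s_i<t$, the first $s_i+1$ batches contain the indices $1,\dots,i$, so $s_i+1\ge i/B$. If $s_i=t$, then $a_l=\theta_t$ for every $l\ge i$. Hence~\eqref{eq:good1} gives
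\[
|\theta_t-a_i|\le r_j\quad\text{and}\quad|a_i-a_{2^j}|\le r_j\qquad\text{for all }i\in K_j .
\]
In particular every indicator in $Y_j$ equals one, and
\[
\sum_{i\in K_j}\Xi_i(\theta_t-a_i)=X_j(\theta_t-a_{2^j})-Y_j .
\]
By (H) and Taylor's theorem, $|\xi(\theta_t;z_i)-\xi(a_i;z_i)-\Xi_i(\theta_t-a_i)|\le L_2|\theta_t-a_i|^2$. Summing over $i$ and using $2r_j\sqrt{\Lambda2^j}\le\Lambda+2^jr_j^2$, we get
\begin{align*}
n|e_t-M_t|&\le\sum_j\bigl(r_j|X_j|_{\mathrm{op}}+|Y_j|+L_22^jr_j^2\bigr)
\le C\sum_j\bigl(\Lambda+2^jr_j^2\bigr)\\
&\le C\bigl(B\Lambda^2+nb^2\Lambda^2\bigr)\le C_2B\Lambda^3 .
\end{align*}

\emph{The stopping time exceeds $T$.} If $n\ge CB^2\Lambda^5$ with $C$ large enough, then $C_2B\Lambda^3/n\le b/2$. Thus $|e_t|\le b$ for every $t\le T\wedge\tau$. If $\tau\le T$, taking $t=\tau$ contradicts the definition of $\tau$. So $\tau>T$, and the last display holds for all $t\le T$.
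\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noQG}]
The first inequality of Lemma~\ref{lem:transfer} is deterministic and holds on all of $\Omega$, so we may evaluate it at $\theta_T$:
\[
R(w_T)-R^\star\le C\bigl(|\nabla F_\D(\theta_T)|^2+|e_T|^2+V_k\bigr).
\]
Lemma~\ref{lem:conv} gives $\E|\nabla F_\D(\theta_T)|^2\le C/T$. By~\eqref{eq:gapk} and Lemma~\ref{lem:anchor}(iii), $\E|e_T|^2\le C(\varepsilon_{n,k}^2+V_k)$. This proves~\eqref{eq:mixing}. For independent observations $\mix(1)=0$, and $k=1$ gives~\eqref{eq:noQG}.

The generalization gap is at most $\E[R(w_T)-R^\star]+R^\star-\E R^\star_{F_\D}$, and Lemma~\ref{lem:transfer} bounds the last difference by $C/n$.

Finally, Lemma~\ref{lem:conv} and Theorem~\ref{thm:gap}(a) give $\|R(w_T)-R^\star\|_{p/2}\le Cp(1/T+\varepsilon_n^2)$ for $p\ge4$. Markov's inequality with $p=4\log(e/\delta)$ gives the high-probability bound.
\end{proof}

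\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Take $U=F$. By~\eqref{eq:pot} with $\tau=\infty$ and $p=4$,
\begin{equation}\label{eq:risk-gap}
\E[R(w_T)-R^\star]\le\E\Psi_T\le C/T+C\max_{t\le T}\|e_t\|_4^2 .
\end{equation}
Part (a) now follows from Theorem~\ref{thm:gap}(b). Since $|e_t-M_t|\le2G$ always, Theorem~\ref{thm:gap}(c) gives
\[
\|e_t-M_t\|_2\le CB\Lambda^3/n,\qquad \|e_t-M_t\|_4\le CB\Lambda^3/n+2G/\sqrt n
\]
for $t\le T$. Together with Lemma~\ref{lem:anchor}(ii), this yields
\begin{equation}\label{eq:S}
\begin{aligned}
\max_{t\le T}\|e_t\|_4^2&\le\frac Cn+\frac{CB^2\Lambda^6}{n^2},\\
S:=\max_{t\le T}\E\bigl[|e_t^w|^2+\kappa|e_t^v|^2\bigr]&\le\frac{2(\sigma_w^2+\kappa\sigma_v^2)}n+\frac{CB^2\Lambda^6}{n^2}.
\end{aligned}
\end{equation}
The first line and~\eqref{eq:risk-gap} prove (b). If (E) holds and $t>n^2$, Lemma~\ref{lem:conv} gives $\|e_t-e_{n^2}\|_4\le C/n$. Comparing $e_t$ with $M_{n^2}$ then proves~\eqref{eq:S} with $\min\{T,n^2\}$ in the definition of $\Lambda$. The rest of the proof uses $\Lambda$ only through~\eqref{eq:S}.

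For (c), it suffices to show that $\E\Psi_T\le1168\,S/\mu+C/T$. Now $D_t=|g_t|^2+\kappa^2|q_t|^2$, and Lemma~\ref{lem:step} with $\epsilon=1/6$ gives
\begin{equation}\label{eq:rec1}
\E\Psi_{t+1}\le\E\Psi_t-\tfrac14\eta_t\E D_t+16\kappa S\eta_t+C\eta_t^2 .
\end{equation}
Used alone, this recursion loses a factor $\kappa$. We pair it with a recursion for the Moreau envelope, as in \citet{davis2019} and \citet{lin2020}. Put
\[
A_t:=R(\widehat w_t)+L|w_t-\widehat w_t|^2-R^\star,\qquad \widehat g_t:=2L(w_t-\widehat w_t)=\nabla R(\widehat w_t).
\]
Then $0\le A_t\le R(w_t)-R^\star$. The two PL inequalities give
\begin{equation}\label{eq:envPL}
A_t\le\Bigl(\frac1{2\mu}+\frac1{4L}\Bigr)|\widehat g_t|^2\le\frac{|\widehat g_t|^2}\mu,\qquad 2L\Gamma_t\le\kappa|q_t|^2\le\frac{D_t}\kappa.
\end{equation}
By smoothness of $F$,
\begin{equation}\label{eq:weak}
R(\widehat w_t)\ge F(\widehat w_t,v_t)\ge R(w_t)-\Gamma_t+\langle\nabla_wF(\theta_t),\widehat w_t-w_t\rangle-\tfrac L2|w_t-\widehat w_t|^2 .
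\end{equation}

\emph{The envelope is small.} Combine~\eqref{eq:weak} with $R(\widehat w_t)\le R(w_t)-L|w_t-\widehat w_t|^2$ and multiply by $2L$. This gives
\[
\langle\widehat g_t,\nabla_wF(\theta_t)\rangle\ge\tfrac14|\widehat g_t|^2-2L\Gamma_t\ge\tfrac14|\widehat g_t|^2-D_t/\kappa .
\]
Using $\widehat w_t$ as a candidate in the proximal problem at $w_{t+1}$, we have
\[
A_{t+1}\le A_t+\langle\widehat g_t,w_{t+1}-w_t\rangle+L|w_{t+1}-w_t|^2 .
\]
Here $\E[w_{t+1}-w_t\mid\F_t]=-\eta_t(\nabla_wF(\theta_t)+e_t^w)$. Also $\E|w_{t+1}-w_t|^2\le C\eta_t^2$, because~\eqref{eq:pot} with $b_t\equiv G$ gives $\E\Psi_t\le C$. Using $|\widehat g_t||e_t^w|\le|\widehat g_t|^2/8+2|e_t^w|^2$ and~\eqref{eq:envPL}, we obtain
\[
\E A_{t+1}\le(1-\mu\eta_t/8)\E A_t+(\eta_t/\kappa)\E D_t+2S\eta_t+C\eta_t^2 .
\]
Add $8/\kappa$ times~\eqref{eq:rec1} and use $D_t\ge2\mu\Psi_t$. The sequence $W_t:=\E[A_t+8\Psi_t/\kappa]$ then satisfies
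\[
W_{t+1}\le(1-\mu\eta_t/8)W_t+130S\eta_t+C\eta_t^2 .
\]
Since $\mu c_1/8\ge2$, Lemma~\ref{lem:rec} gives $\E A_t\le W_t\le1040\,S/\mu+C\eta_t$ for $t\le T$.

\emph{The potential follows the envelope.} Add $L|w_t-\widehat w_t|^2$ to both sides of~\eqref{eq:weak} and complete the square. This gives $A_t\ge R(w_t)-R^\star-\Gamma_t-|\nabla_wF(\theta_t)|^2/(2L)$. Since $|\nabla_wF(\theta_t)|^2\le2D_t$, it follows from~\eqref{eq:envPL} that
\[
\Psi_t-A_t\le2\Gamma_t+D_t/L\le2D_t/L .
\]
Substituting $D_t\ge\frac L2(\Psi_t-A_t)$ into~\eqref{eq:rec1} gives
\[
\E\Psi_{t+1}\le\Bigl(1-\frac{L\eta_t}8\Bigr)\E\Psi_t+\eta_t\Bigl(\frac L8\cdot\frac{1040S}\mu+16\kappa S\Bigr)+C\eta_t^2 .
\]
Lemma~\ref{lem:rec} with $\lambda=L/8$ now gives $\E\Psi_T\le1040S/\mu+128S/\rho+C/T\le1168S/\mu+C/T$. With~\eqref{eq:S}, this proves~\eqref{eq:sharp}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

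\begin{proof}[Proof of Proposition~\ref{prop:erm}]
We use exponentially many coordinates, as \citet{sss2009} did for convex learning. Take one action, zero rewards and $\beta=1/2$, so that $V_Q=Q$ and the optimal value function is zero. Every logged transition starts from one state $s_\circ$ and moves to a uniformly random absorbing state $s'\in\{\pm1\}^m$, where $m=2^n$. For $w=(x,y)\in\R^m\times\R$ and $v\in\R$, let
\[
Q_w(s_\circ)=y,\qquad Q_w(s')=\sum_{j=1}^ms'_jx_j^2,\qquad \zeta_v=v.
\]
Write $\bar Q(x)$ for the average of $Q_w(s')$ over the dataset. Expanding~\eqref{eq:brm} gives
\[
F_\D=(y-\beta\bar Q(x))^2-\beta^2(v-\bar Q(x))^2,\qquad F=y^2-\beta^2v^2 .
\]
Thus $R_{F_\D}=(y-\beta\bar Q(x))^2$, and $R=y^2$ is the MSBE.

Let $\Omega=\{|x|\le1,\ |y|\le1,\ |v|\le1\}$. There, $Q_w(s')$ and its derivatives in $x$ are bounded by $2$ in operator norm, so (C1), (C2) and (H) hold with numerical constants. Differentiating in $y$ and in $v$ gives~\eqref{eq:PL} with $\mu=\rho=1/2$ for every dataset. We also have $|\nabla_wF_\D-\nabla R_{F_\D}|=|\nabla\bar Q||\nabla_vF_\D|\le2|\nabla_vF_\D|$ and $\Psi_{F_\D}=(y-\beta\bar Q)^2+\beta^2(v-\bar Q)^2$. So~\eqref{eq:reg} holds for large enough numerical $L$ and $C_\Psi$. The same computations with $\bar Q=0$ apply to $F$, and we take $\theta^\star=0$. If SGDA starts in $\Omega$ with $x=0$, then $x$ stays zero while $y$ and $v$ contract, so the iterates remain in $\Omega$.

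With probability $1-(1-2^{-n})^m\ge1-1/e$, some coordinate $j$ equals $1$ in all $n$ observed next states. Let $x$ be the $j$th unit vector, $y=\beta$ and $v=1$. Then $\bar Q(x)=1$, so $v$ maximizes $F_\D(w,\cdot)$ and $R_{F_\D}(w)=0=R^\star_{F_\D}$. But $R(w)=1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overfit}]
Let $z=(j,\epsilon)$ be uniform on $[n^2]\times\{\pm1\}$. Take $w=(x,y)\in\R^{n^2}\times\R$, $\theta_0=0$ and
\[
f(\theta;z)=\tfrac12y^2-\tfrac12v^2-(2+\sin y)\,\epsilon\tanh x_j .
\]
Then $F=(y^2-v^2)/2$ and $R=y^2/2$, and the conditions hold with $\mu=\rho=1$ and numerical $L,G,L_2$.

With probability at least $1/2$, the coordinates $j_1,\dots,j_n$ are distinct. On this event $u_i:=\epsilon_ix_{j_i}$ is nondecreasing, and it increases by at least $\eta_t/(B\cosh^2u_i)$ whenever $i\in I_t$. Almost surely $\sum_t\eta_t\one_{\{i\in I_t\}}=\infty$, so every $u_i$ tends to infinity. Hence the batch average $\ell_t\in[0,1]$ of $\tanh u_i$ tends to $1$.

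The update $y_{t+1}=(1-\eta_t)y_t+\eta_t\ell_t\cos y_t$ keeps $y_t$ in $[0,1]$. Let $y_\infty>0.73$ solve $y=\cos y$. The map $y\mapsto(1-\eta_t)y+\eta_t\cos y$ has derivative in $[0,1-\eta_t]$ on $[0,1]$, so
\[
|y_{t+1}-y_\infty|\le(1-\eta_t)|y_t-y_\infty|+\eta_t(1-\ell_t).
\]
Since $\sum_t\eta_t=\infty$, we get $R(w_t)\to y_\infty^2/2>1/4$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Le Cam's two-point method. For $z\in\{\pm1\}$, let
\[
f(w,v;z)=\tfrac12\bigl(\mu-\tfrac L4\bigr)w^2+\tfrac12\sqrt{\rho L}\,wv-\tfrac\rho2v^2-z(\sigma_ww+\sigma_vv).
\]
The Hessian has norm at most $\max\{L/4,\rho\}+\sqrt{\rho L}/2\le L$, and the block variances are at most $\sigma_w^2$ and $\sigma_v^2$. Put $\varsigma:=\sigma_w+\sqrt\kappa\,\sigma_v/2$. Under any law of $z$ with mean $m$, empirical or not, maximizing over $v$ gives
\[
R(w)-R^\star=\frac\mu2\Bigl(w-\frac{m\varsigma}\mu\Bigr)^2 .
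\]
So all five conditions hold on $\R^2$.

Take the two laws with means $\pm m$, where $m=1/(4\sqrt n)$. At every $w$, the two excess risks sum to at least $m^2\varsigma^2/\mu$. The Kullback--Leibler divergence between the two $n$-fold products is $nm\log\frac{1+m}{1-m}\le\frac83nm^2=\frac16$. By Pinsker's inequality their total variation distance is at most $1/2$. The two expected excess risks therefore sum to at least $m^2\varsigma^2/(2\mu)$. One of them is at least $\varsigma^2/(64\mu n)\ge(\sigma_w^2+\kappa\sigma_v^2)/(256\mu n)$.
\end{proof}

\section{Further Discussion}

\subsection{Comparison with the conditions of Kang and Jang}\label{app:compare}

\citet{kj2025} assume that $F_\D$ is $L$-smooth uniformly over datasets. Applied to $n$ copies of one observation, this is (C1). Their bound on the two gradient blocks gives (C2), with $G$ enlarged by a factor $2\sqrt2$. Their primal and inner PL conditions give~\eqref{eq:PL} with $\mu=\min\{\mu_{\mathrm{PL}},\rho\}$. Their Setting~(S3) bounds the initial potential, and their Lemma~3 assumes the population part of (E). They derive the three statements in~\eqref{eq:reg} from their hypotheses, in Lemmas~6--8 and in the proof of Lemma~1.

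None of~\eqref{eq:reg} needs QG. Suppose $U$ is $L$-smooth on $\R^d$ and satisfies the inner PL inequality. Their Lemmas~6 and~7 state that $\operatorname{dist}(v,\arg\max U(w,\cdot))\le|\nabla_vU(w,v)|/\rho$, that $\nabla R_U(w)=\nabla_wU(w,v')$ for every maximizer $v'$, and that $R_U$ is $L_\Phi$-smooth. This gives the first two statements. The potential $\Psi_U$ is then nonnegative and $(2L_\Phi+L)$-smooth, so one gradient step shows $|\nabla\Psi_U|^2\le2(2L_\Phi+L)\Psi_U$. The formulas in Appendix~\ref{app:notation} give $|\nabla U|\le(1+2\kappa)|\nabla\Psi_U|$, and the third statement follows. The same derivation works for a smaller $\Omega$, provided smoothness and inner PL hold along the ascent paths and the gradient step that it uses.

\subsection{Why the removed conditions fail in BRM}\label{app:fail}

Let $\mathcal S$ be finite. Suppose $w$ has more than $|\mathcal S||\mathcal A|$ coordinates and $w\mapsto Q_w$ has a surjective Jacobian at an interior empirical minimizer. By the implicit function theorem, the nearby parameters with the same $Q_w$ form a manifold of positive dimension. All of them are minimizers, so QG around a single point fails. Theorem~\ref{thm:noQG} is unaffected by this.

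Next take a tabular auxiliary function. The curvature of $-F_\D$ in the coordinate $\zeta(s,a)$ is $2\beta^2$ times the empirical frequency of $(s,a)$. A dataset that contains some pair exactly once therefore has inner PL constant at most $2\beta^2/n$. The population constant is $2\beta^2\min_{s,a}\nu(s,a)$, which does not depend on $n$. Theorem~\ref{thm:pop} uses only the population constant.

\section{Related Work}\label{app:related}

\paragraph{Generalization under PL conditions.}
For minimization, \citet{charles2018} and \citet{lei2021sharper} derive generalization bounds from empirical PL geometry. The latter obtain $O(1/n)$ plus optimization error for any algorithm. Proposition~\ref{prop:erm} shows that no such algorithm-independent statement holds for the primal risk of PL--PL minimax problems. For multi-pass SGD, \citet{xu2021} combine population PL with a sparsity assumption on the residuals. \citet{tong2026} allow heavy-tailed noise and obtain a rate of $d/n$, up to slowly growing factors, under empirical and population PL. A single pass without replacement gives $O(1/n)$ under population PL by standard stochastic approximation, but that argument stops applying once an observation is reused.

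\paragraph{Generalization in minimax problems.}
\citet{lei2021minimax} develop the stability approach for SGDA. \citet{yang2022dp} and \citet{zhu2024dist} treat PL--strongly-concave objectives, the former with an additional assumption to handle multiple saddle points. \citet{zhu2024sharper} use localized uniform convergence. They assume strong concavity of each loss in $v$, a PL condition for each $F(\cdot,v)$, and $n\gtrsim d$. Their variances are evaluated at the optimum and can be smaller than the suprema used here. The closest work to ours is \citet{kj2025}, whose algorithm, potential and one-step computation we adopt.

\paragraph{Sources of the techniques.}
That gradient trajectories have finite length under the PL inequality goes back to {\L}ojasiewicz and to \citet{polyak1963}. \citet{hardt2016} exploit the first time an index is drawn in their nonconvex stability bound, and \citet{koren2022} prove population guarantees for with-replacement SGD in the convex case. The Moreau envelope was used as a potential by \citet{davis2019}, and for descent--ascent by \citet{lin2020}. Our contribution to the method is to anchor all observations at their first visits simultaneously, and to play the resulting martingale against the remaining displacement of the trajectory.

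\end{document}
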